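# On the Optimal Objective Splitting for the ADMM in Decentralized Consensus Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consensus optimization problem fixes only the sum of the local objective functions. The agents can redistribute a known quadratic term at no communication cost, and doing so changes the speed of the alternating direction method of multipliers (ADMM). This paper asks how much the best splitting can gain, and shows that the answer depends on the dimension of the network. On a line or a cycle of $L$ agents, uneven convex splittings improve the steady-state rate from $1-\Theta(1/L)$ to as close to $1/2$ as desired. On every network of spectral dimension greater than one, no convex splitting gains more than a constant factor over splitting in proportion to the degrees. On the $n\times n$ torus this factor tends to one for scalar problems: the best rate over all convex splittings and all algorithm parameters is $1-(1+o(1))\pi/(\sqrt2\,n)$, which the even splitting attains.

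**Index Terms.** Decentralized consensus optimization, ADMM, objective splitting, spectral dimension, optimal damping.

## I. Introduction

Estimation and learning in sensor networks often require $L$ agents, each talking only to its neighbors, to solve

$$\min_{\tilde x\in\mathbb R^N}\ \sum_{i=1}^L f_i(\tilde x),\tag{1}$$

where agent $i$ holds $f_i$. The decentralized ADMM is a standard method for this task [2]–[4]. Shi, Ling, Yuan, Wu, and Yin [1] proved that it converges linearly. Their rate bound worsens with a condition number of the graph and with $\kappa_f$, the ratio of the largest to the smallest local curvature.

Problem (1) does not determine the individual $f_i$. To average numbers $v_1,\dots,v_L$, for instance, the agents may use $f_i(\tilde x)=\frac12h_i\tilde x^2-v_i\tilde x$ with any $h_i$ that sum to $L$. The splitting of the objective is named in [1] as a design choice that the rate bound should guide, and the bound recommends a small $\kappa_f$. However, the experiments in [1, Sec. IV-D] show that on poorly connected networks the observed rate does not follow $\kappa_f$. We therefore ask: *on a given network, how fast is the ADMM under the best splitting?*

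### A. Our Contributions

Our baseline is the splitting proportional to the degrees, with the algorithm parameter tuned. On a regular network this is the even splitting.

Firstly, we prove that the baseline is optimal up to a constant factor on every network of spectral dimension $d>1$ (Theorem 1). This includes grids and tori of every dimension $d\ge2$. The local Hessians may be singular and noncommuting, and the constant depends neither on $N$ nor on $\kappa_f$.

Secondly, we find the sharp constant for scalar problems on the two-dimensional torus. There the even splitting is asymptotically optimal (Theorem 2).

Thirdly, we show that the threshold $d>1$ is exact. On the line and the cycle we give explicit splittings whose rates do not depend on $L$ (Theor 3).

### B. Related Work

The guarantee of [1] was improved and extended in [5], [6], and complexity lower bounds for decentralized methods appear in [7]. These results concern the hardest objectives in a class, whereas we must control the easiest. Arguments based on the diameter do not help, because they limit only the transient. Iutzeler et al. [8] express the asymptotic rate of a given instance as a spectral radius that depends on the Hessians at the solution. The closed-form optimal rates in [4], [8]–[10] treat cases in which the iteration decouples along graph eigenvectors. We know of no earlier work that optimizes the rate over all splittings.

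Our question is a discrete relative of the optimal damping problem for a string. Constant damping was studied as the candidate optimum by Cox and Overton [11], and was beaten by Freitas [12]. Castro and Cox [13] obtained arbitrarily fast decay from dampings that approach $1/x$. Our splitting of the cycle is a discrete version of their idea. For a fixed smooth damping on a manifold, Sjöstrand [14] showed that the high-frequency modes decay, on average, at the rate given by the mean damping. This does not suffice here, because the ADMM damps high frequencies by itself and a splitting may concentrate on single agents.

We borrow several tools: the conformal centering and energy bound of Hersch [15] and Li and Yau [16], a sum rule of Bode–Fano type [17], localization by a normalized spectral embedding as in [18], and the inverse of the exponential distance matrix of a tree [19].

### C. Paper Organization and Notation

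Section II reduces the rate to a quadratic eigenvalue problem. Section III states the main results and constructs the fast splittings. Section IV gives examples, and Section V concludes. The two longer proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. For a symmetric matrix $M$, we put $M[y]=y^TMy$. The relation $a\asymp b$ means that $a/b$ lies between positive constants.

## II. The ADMM under Objective Splitting

### A. Problem Formulation

The network is a connected simple graph with $L\ge2$ agents, $E$ edges, adjacency matrix $A$, and degree matrix $W=\operatorname{diag}(w_i)$. Put $L_\pm=W\pm A$. These matrices act on $\mathbb R^{LN}$ through the Kronecker product with $I_N$. The ADMM of [1] has a parameter $c>0$, starts from $x^0=\alpha^0=0$, and iterates

$$\nabla f(x^{k+1})+\alpha^k+2cWx^{k+1}-cL_+x^k=0,\qquad \alpha^{k+1}=\alpha^k+cL_-x^{k+1},\tag{2}$$

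where $f(x)=\sum_if_i(x_i)$.

We take $f_i(\tilde x)=\frac12\tilde x^TH_i\tilde x-b_i^T\tilde x$. A *splitting* is a choice of symmetric matrices $H_i$ with a prescribed positive definite sum. It is *convex* if every $H_i\succeq0$. We always require $H_i+2cw_iI\succ0$, so that (2) is well defined. The *steady-state rate* is

$$\rho=\max_b\ \limsup_{k\to\infty}\|x^k-x^*\|^{1/k},$$

where $x^*$ stacks $L$ copies of the solution. For nonquadratic objectives, the same quantity with $H_i$ the Hessians at the solution is the rate of the linearized iteration; see [8]. We denote by $\rho^*$ the infimum of $\rho$ over all $c>0$ and all convex splittings with $N=1$.

### B. The Characteristic Equation

Let $\mathbf 1$ stack $L$ copies of $I_N$, and define

$$H=c^{-1}\operatorname{diag}(H_1,\dots,H_L),\qquad Q(s)=L_-+sH+s^2L_+.$$

This is the pencil of an oscillator with mass $L_+$, stiffness $L_-$, and damping $H$. Let $s_j$ denote the nonzero roots of $\det Q$, with multiplicity.

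**Lemma 1.**

1. *The polynomial $\det Q$ vanishes to order exactly $N$ at $0$, and $sQ(s)^{-1}\to\mathbf 1(\mathbf 1^TH\mathbf 1)^{-1}\mathbf 1^T$ as $s\to0$.*
2. *We have $\rho=\max_j|1-s_j|^{-1}$. For a convex splitting, $\operatorname{Re}s_j\le0$.*
3. *We have $\rho\ge(L-1)/(2L-1)$. On a bipartite network, $\rho\ge1/2$.*

*Proof.* The columns of $\mathbf 1$ span $\ker L_-$. The Schur complement of $Q(s)$ on this space is $s\mathbf 1^TH\mathbf 1+O(s^2)$, which gives part 1.

By (2), $\nabla f(x^k)+\alpha^k+cL_+(x^k-x^{k-1})=0$ for $k\ge1$. Hence

$$\sum_{k\ge1}x^k\xi^k=\frac{\xi}{c}\,Q(1-\xi)^{-1}b.\tag{3}$$

Subtracting $x^*\xi/(1-\xi)$ removes the pole at $\xi=1$. For generic $b$ the remaining poles are exactly the points $1-s_j$, which gives the formula for $\rho$. If $H\succeq0$ and $Q(s_j)y=0$ with $y\ne0$, then $s_j$ is a root of $\bar y^TQ(s)y$. This is a nonzero polynomial of degree at most two with nonnegative coefficients, so $\operatorname{Re}s_j\le0$.

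For part 3, put $\tau=(1+s)/(1-s)$, so that $(1-s)^{-1}=(1+\tau)/2$. Then

$$(1+\tau)^2Q(s)=\tau^2(2W+H)-4\tau A+(2W-H).$$

The determinant has $2LN$ roots in $\tau$. They sum to zero, because the diagonal blocks of $A$ vanish. So the roots other than $1$ have mean $-1/(2L-1)$. On a bipartite network the roots are symmetric under $\tau\mapsto-\tau$, so some root other than $\pm1$ has a nonnegative real part. ∎

Let $\phi_0,\dots,\phi_{L-1}\in\mathbb R^L$ be $W$-orthonormal, with $L_-\phi_j=\lambda_jW\phi_j$ and $0=\lambda_0<\lambda_1\le\dots\le2$. Define the spectral gap and the undamped frequencies by

$$\gamma=\lambda_1,\qquad \omega_j=\sqrt{\lambda_j/(2-\lambda_j)}\in[0,\infty].$$

When $\gamma\le1$, the degree-proportional splitting $H=\theta W$ with $\theta=2\sqrt{\gamma(2-\gamma)}$ has the rate

$$\rho_{\rm d}=\frac1{1+\omega_1}=1-\Theta(\sqrt\gamma).\tag{4}$$

This is the familiar computation behind [4], [9]. The roots solve $(2-\lambda_j)s^2+\theta s+\lambda_j=0$. For $j=0$ the nonzero root is $-\theta/2\le-\omega_1$. For $\gamma\le\lambda_j\le2-\gamma$ the roots are conjugate, and $|1-s|^2=(2+\theta)/(2-\lambda_j)\ge(1+\omega_1)^2$, with equality at $j=1$. For larger $\lambda_j$ they are real and at most $-1$.

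## III. Convergence Rate Analysis

Section III-A identifies networks on which (4) essentially cannot be improved. Section III-B improves it drastically on the line and the cycle.

### A. Main Theoretical Results

We measure dimension by return probabilities. Let $\mathcal P=\frac12(I+W^{-1}A)$ be the lazy random walk, and let $\pi_i=w_i/(2E)$.

**Assumption 1** (spectral dimension $d$). *For every agent $i$ and every integer $k\in[\gamma^{-1/2},\gamma^{-1}]$,*

$$C_0^{-1}(\gamma k)^{-d/2}\le\mathcal P^k(i,i)/\pi_i\le C_0(\gamma k)^{-d/2}.$$

Delmotte [20] proved that volume doubling and the Poincaré inequality on balls imply $\mathcal P^k(i,i)/\pi_i\asymp1/\pi(\mathrm{Ball}(i,\sqrt k))$, with constants depending only on those two conditions. Thus $d$-dimensional grids and tori with sides comparable to $n$, for which $\gamma\asymp n^{-2}$, satisfy Assumption 1 with $C_0$ independent of $n$. In general $d$ need not be an integer.

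**Theorem 1.** *For every $d>1$ and $C_0\ge1$ there is a constant $C$ with the following property. On every network satisfying Assumption 1, for every $N$, every convex splitting, and every $c>0$,*

$$\rho\ge1-C\sqrt\gamma.$$

The proof is in Appendix B. Together with (4), it gives $1-\rho^*\asymp1-\rho_{\rm d}$.

Two obstructions are at work. Heavy damping creates a slow real root. Light damping can still move all the low-frequency roots far from the origin, but only if the number of frequencies $\omega_j\le t$ grows linearly in $t$, as it does in dimension one. On the two-dimensional torus both obstructions can be evaluated exactly, and they meet at the even splitting.

**Theorem 2.** *On the $n\times n$ torus, as $n\to\infty$,*

$$1-\rho^*=(1+o(1))(1-\rho_{\rm d})=(1+o(1))\frac{\pi}{\sqrt2\,n}.$$

The proof is in Appendix C.

### B. Accelerating the Convergence

The line and the cycle satisfy Assumption 1 with $d=1$, and have $\rho_{\rm d}=1-\Theta(1/L)$. The conclusion of Theorem 1 fails for both.

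**Theorem 3.** *Consider averaging, so that $N=1$, $b_i=v_i$, and $\sum_iH_i=L$.*

1. *On a tree, take $c=L/4$ and $H_i=\frac L2(2-w_i)$. Then $\rho=1/2$, and for $k\ge1$,*
$$x_i^k=\frac1L\sum_{l}v_l\,\Pr\big[\mathrm{Bin}(k-1,\tfrac12)\ge\operatorname{dist}(i,l)\big].\tag{5}$$
*On the line this splitting is convex, so $\rho^*=1/2$.*
2. *On the cycle with agents $0,\dots,L-1$, fix $r\in(0,1)$ and put $\theta=3r^{-2L}/(1-r^2)$. Take $H_0=4c\theta$ and $H_i=4c/i$ for $i\ge1$, with $c$ determined by $\sum_iH_i=L$. Then $\rho\le(1+r)/2$. Hence $\frac{L-1}{2L-1}\le\rho^*\le\frac12$, and $\rho^*=\frac12$ for even $L$.*

*Proof.* Put $q=(1-s)/(1+s)$. In part 1,

$$Q(s)=(1+s)^2\big(I-qA+q^2(W-I)\big).$$

On a tree, every $i\ne l$ has exactly one neighbor closer to $l$. It follows that the bracket, multiplied by the matrix $(q^{\operatorname{dist}(i,l)})$, equals $(1-q^2)I$; see also [19]. Therefore $Q(s)^{-1}_{il}=q^{\operatorname{dist}(i,l)}/(4s)$. With $s=1-\xi$ we have $q=\xi/(2-\xi)$, the generating function of the waiting time for a fair coin to show heads. Now (3) gives (5) and $\rho=1/2$.

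In part 2, a root $s=-1$ contributes only $1/2$ to the rate. For $s\ne\pm1$,

$$T:=\frac{Q(s)}{1-s^2}=(q^{-1}+q)I+\frac{q^{-1}-q}{4}H-A.$$

The sequence $y_i=iq^{1-i}$ satisfies $y_0=0$ and $T_{ii}y_i=y_{i-1}+y_{i+1}$ for $1\le i<L$. So the tridiagonal block of $T$ on agents $1,\dots,L-1$ has determinant $y_L\ne0$. Its inverse has entries $y_iy_j\sum_{l=\max(i,j)}^{L-1}(y_ly_{l+1})^{-1}$. The Schur complement at agent $0$, multiplied by $q$, is

$$p(q)=\theta(1-q^2)+1+\frac{q^2}{L}-\frac{2q^L}{L}-\sum_{l=1}^{L-1}\frac{q^{2l}}{l(l+1)}.$$

On $|q|=1/r$, the first term has modulus greater than $3r^{-2L}$, and the sum of the others has modulus less than that. By Rouché's theorem, $p$ has exactly two roots in $|q|<1/r$.

One of them is $q=1$, that is, $s=0$. The other is negative, since $p(0)>0>p(-1/r)$. It satisfies $|q|\ge1$ by Lemma 1, so $(1-s)^{-1}=(1+1/q)/2$ lies in $[0,1/2)$. Every remaining root has $|1+1/q|/2\le(1+r)/2$. The lower bounds on $\rho^*$ come from Lemma 1. ∎

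On the cycle, every local objective is strongly convex and $\kappa_f=\theta(L-1)$. The guarantee therefore *improves* as $\kappa_f$ grows. The choice $r=L^{-1/L}$ has $\kappa_f=O(L^4)$ and already gains a factor of order $\log L$ over (4). In this construction, a rate independent of $L$ needs an exponentially large $\kappa_f$.

## IV. Examples

Table I applies the results to the kinds of topology tested in [1]. Its entries come from the formulas above, not from simulation.

**Table I. Baseline and optimal rates**

| Network | $\rho_{\rm d}$ | $\rho^*$ |
|---|---|---|
| Line, $L=200$ | $0.9922$ | $1/2$ |
| Cycle, $L=200$ | $0.9845$ | $1/2$ |
| Star or complete bipartite, $L\ge3$ | $1/2$ | $1/2$ |
| Grid of side $n$, fixed $d\ge2$ | $1-\Theta(1/n)$ | $1-\Theta(1/n)$ |
| $n\times n$ torus | $1-\frac{\pi+o(1)}{\sqrt2\,n}$ | $1-\frac{\pi+o(1)}{\sqrt2\,n}$ |

On the line the gain is visible in finite time. For $L=200$, formula (5) and Hoeffding's inequality bound every agent's error by $10^{-15}\max_l|v_l|$ after $601$ iterations. By comparison, $\rho_{\rm d}^k\le10^{-15}$ requires about $4400$.

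## V. Conclusions

The advice to spread the objective evenly, in proportion to the degrees, is correct up to a constant factor in every spectral dimension above one. It is asymptotically exact for scalar problems on the two-dimensional torus. On the line and the cycle it loses a factor of order $L$ in the steady state.

The constant in Theorem 1 comes from a compactness argument and is not explicit. We have not determined the sharp constant for tori of dimension three or more, or for noncommuting Hessians.

## Appendix

### A. Preliminaries

Throughout, the splitting is convex, and we scale so that $c=1$. Put $\delta=1/\rho-1\ge1-\rho$. By Lemma 1, $|1-s_j|\ge1+\delta$, and so $|s_j|\ge\delta$. For real $t\ne0$ let $Y_t=tL_++t^{-1}L_-$, which is positive definite for $t>0$.

**Lemma 2.** *For $0<t<\delta$, the matrix $Y_t-H$ is nonsingular and has exactly $N$ negative eigenvalues.*

*Proof.* The matrix equals $Q(-t)/t$, so it is nonsingular and has constant inertia on $(0,\delta)$. For small $t$, the Schur complement in Lemma 1 gives the count. ∎

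We next build a determinant that has the same small roots as $\det Q$, but whose size is controlled by the low frequencies alone. Fix $0<R<\min\{\delta,1\}$ and set

$$\Theta=R^{-1}Y_R^{-1/2}L_-Y_R^{-1/2},\qquad B=Y_R^{-1/2}HY_R^{-1/2},$$

$$F_0(\zeta)=\Theta+\zeta^2(I-\Theta),\qquad F(\zeta)=F_0(\zeta)+\zeta B=R^{-1}Y_R^{-1/2}Q(R\zeta)Y_R^{-1/2}.$$

Let $e_a$ be the standard basis of $\mathbb R^N$. The vectors $Y_R^{1/2}(\phi_j\otimes e_a)$ are orthogonal eigenvectors of $\Theta$, with eigenvalues $\omega_j^2/(\omega_j^2+R^2)$. Let $P$ be the orthogonal projector onto those with $\omega_j\le R$. Its rank is $K=N\mathcal N(R)$, where

$$\mathcal N(t)=\#\{j\ge0:\omega_j\le t\}.$$

By functional calculus, define $\hat B=\min(B,I)$ and $J=\max(B,I)^{-1}$. Then $JB=\hat B$, and Lemma 2 gives $\|I-J\|_*\le N$. Put

$$Z_0=F_0+P,\qquad Z=Z_0+\zeta\hat B,\qquad X_0=F_0Z_0^{-1},\qquad X=JFZ^{-1}.$$

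Since $\Theta+P\succeq\frac12I$, for $|\zeta|\le\frac14$ we have $\|Z^{-1}\|,\|Z_0^{-1}\|\le6$. Also $\|Z\|\le3$ and $\|F_0\|\le1$ there.

We use two standard inequalities, valid for invertible $M$:

$$\log|\det M'|\le\log|\det M|+\|M^{-1}\|\,\|M'-M\|_*,\qquad \|M^{-1}\|\,|\det M|\le e^{\|M-I\|_*}.\tag{6}$$

**Lemma 3.** *The following hold on $|\zeta|\le\frac14$.*

1. *$\|X-I\|_*\le12K$ and $\|X-X_0\|_*\le9\sqrt{K\operatorname{tr}(P\hat B)}+6N$.*
2. *The function $u(\zeta)=\log|\zeta^{-N}\det X(\zeta)|$ is harmonic and at most $14K$.*
3. *For real $\zeta>0$, $\|X^{-1}\|\le6\zeta^{-3}$.*

*Proof.* Since $P$ commutes with $Z_0$,

$$X-I=-\big(P+(I-J)F_0\big)Z^{-1},\qquad X-X_0=\zeta Z_0^{-1}P\hat BZ^{-1}-(I-J)F_0Z^{-1}.$$

Moreover $\|P\hat B\|_*^2\le K\|P\hat B\|_F^2\le K\operatorname{tr}(P\hat B)$. This proves part 1.

The only zero of $\det X$ in the disc is the one of order $N$ at $0$, so $u$ is harmonic. On the boundary, (6) gives $u\le12K+N\log4\le14K$.

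For real $\zeta>0$ we have $F\succeq\zeta^2I$, and

$$F^{-1}J^{-1}=F^{-1}(I-\hat B)+F^{-1}B=F^{-1}(I-\hat B)+\zeta^{-1}(I-F^{-1}F_0).$$

This has norm at most $2\zeta^{-3}$, and $X^{-1}=ZF^{-1}J^{-1}$. ∎

### B. Proof of Theorem 1

Constants in this proof depend only on $d$ and $C_0$. Suppose that $\delta/\sqrt\gamma\to\infty$ along a sequence of networks and splittings, in which $N$ may vary. Lemma 1 gives $\delta\le2$, so $\gamma\to0$. Choose $R<\min\{\delta,\gamma^{1/3}\}$ with $R/\sqrt\gamma\to\infty$, and put $\sigma=(R\sqrt\gamma)^{1/2}$. Then $\sigma/R\to0$ and $\sigma/\sqrt\gamma\to\infty$.

**Step 1: the low modes are spread evenly.** Let $E_i(t)=2E\sum_{\omega_j\le t}\phi_j(i)^2$. We claim that

$$E_i(t)\asymp\mathcal N(t)\asymp(t/\sqrt\gamma)^d\qquad\text{for }C\sqrt\gamma\le t\le\gamma^{1/3}.\tag{7}$$

We have $\mathcal P^k(i,i)/\pi_i=2E\sum_j(1+\omega_j^2)^{-k}\phi_j(i)^2$. Taking $k=\lfloor t^{-2}\rfloor$ gives the upper bound on $E_i(t)$. Splitting the sum for time $2k$ at frequency $t$ gives

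$$C_0^{-1}(2\gamma k)^{-d/2}\le E_i(t)+(1+t^2)^{-k}C_0(\gamma k)^{-d/2}.$$

Taking $k=\lceil a/t^2\rceil$ with a large constant $a$ gives the lower bound. Finally, $\sum_i\pi_iE_i(t)=\mathcal N(t)$.

**Step 2: the damping per low mode is small.** We prove that

$$\operatorname{tr}(P\hat B)\le CK\left(\frac\sigma R+\frac1{\mathcal N(\sigma)}\right)=o(K).\tag{8}$$

Let $p=\mathcal N(\sigma)$ and $\Phi_i=(\phi_j(i))_{\omega_j\le\sigma}\in\mathbb R^p$. By (7), $\|\Phi_i\|^2\asymp p/E$. Let $T$ be the $LN\times pN$ matrix with block rows $\Phi_i^T\otimes I_N$. Then $T^TWT=I$ and $T^TY_\sigma T\preceq4\sigma I$. By Lemma 2, there is an orthogonal projector $\Pi$ of corank at most $N$ such that $\Pi T^THT\Pi\preceq4\sigma I$.

Put $U_i=(\Phi_i/\|\Phi_i\|)\otimes I_N$ and $\Xi_i=U_i^T\Pi U_i$, so that $0\preceq\Xi_i\preceq I_N$. Taking the traces of $\Pi T^THT$ and $(I-\Pi)T^TWT$ gives

$$\sum_i\|\Phi_i\|^2\operatorname{tr}(H_i\Xi_i)\le4\sigma pN,\qquad\sum_iw_i\|\Phi_i\|^2\operatorname{tr}(I-\Xi_i)\le N.$$

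In addition, $\|\Xi_i-\Xi_l\|_F\le4\sqrt N\|\Phi_i-\Phi_l\|/\|\Phi_i\|$, and the sum of $\|\Phi_i-\Phi_l\|^2$ over the edges is $\sum_{\omega_j\le\sigma}\lambda_j\le2\sigma^2p$. Therefore

$$\sum_i\operatorname{tr}(\Xi_iH_i\Xi_i)\le C\sigma NE,\quad\sum_iw_i\|I-\Xi_i\|_F^2\le\frac{CNE}p,\quad\sum_{i\sim l}\|\Xi_i-\Xi_l\|_F^2\le C\sigma^2NE.\tag{9}$$

Let $\hat H=Y_R^{1/2}\hat BY_R^{1/2}$, which satisfies both $\hat H\preceq H$ and $\hat H\preceq Y_R$. For $y=\phi_j\otimes e_a$ with $\omega_j\le R$, write $y=y'+y''$, where $y'_i=\Xi_iy_i$. Then

$$\hat H[y]\le2H[y']+2Y_R[y''].$$

Expanding edge by edge gives

$$L_-[y'']=\lambda_jW[y'']+\sum_{i\sim l}\phi_j(i)\phi_j(l)\|(\Xi_i-\Xi_l)e_a\|^2.$$

Now use $L_+\preceq2W$ and $\lambda_j\le2R^2$. By (7), $\sum_{\omega_j\le R}|\phi_j(i)\phi_j(l)|\le C\mathcal N(R)/E$ for all $i,l$. Summing over $j$ and $a$ and applying (9), we obtain

$$\sum_{j,a}\hat H[\phi_j\otimes e_a]\le CK\left(\sigma+\frac Rp+\frac{\sigma^2}R\right).$$

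Since $\operatorname{tr}(P\hat B)=\sum_{j,a}\hat H[y]/Y_R[y]$ and $Y_R[y]\ge2R$, this proves (8).

**Step 3: passage to the limit.** By (8), Lemma 3, and $N=o(K)$, we have $\|X-X_0\|_*=o(K)$ uniformly on the disc $\mathbb D=\{|\zeta|<\frac14\}$.

Along a subsequence, the empirical distribution of the numbers $\omega_j/R$ with $\omega_j\le R$ converges to a probability measure $\nu$ on $[0,1]$. By (7), $\nu([0,x])\asymp x^d$. For $\operatorname{Re}\zeta\ne0$, the eigenvalues of $X_0$ give $\|X_0^{-1}\|\le4/|\operatorname{Re}\zeta|^2$ and

$$\frac1K\log|\det X_0(\zeta)|\ \longrightarrow\ u_0(\zeta):=\int\log\left|\frac{x^2+\zeta^2}{1+2x^2+\zeta^2}\right|d\nu(x).$$

The function $u_0$ is even, and it is harmonic off the imaginary axis.

By (6), $\limsup u/K\le u_0$ off that axis. On $(0,\frac14)$, Lemma 3 lets us apply (6) in both directions, so $u/K\to u_0$ there. The functions $u/K$ are harmonic and at most $14$. By Harnack's inequality, a subsequence converges locally uniformly to a harmonic function $u_\infty$ on $\mathbb D$. We have $u_\infty\le u_0$ off the axis, with equality on $(0,\frac14)$. The maximum principle gives $u_\infty=u_0$ on the right half of $\mathbb D$.

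It follows that $v(\zeta)=u_\infty(\zeta)-u_\infty(-\zeta)$ is harmonic on $\mathbb D$, nonnegative on the right half, and zero at $0$. Its derivative at $0$ in the real direction is

$$2\lim_{t\downarrow0}u_0'(t)=2\lim_{t\downarrow0}\int\frac{2t}{x^2+t^2}\,d\nu(x)=0.$$

Here the integrand is dominated by $1/x$, which is $\nu$-integrable because $d>1$. Hopf's boundary lemma now forces $v\equiv0$.

Thus $u_0=u_\infty$ almost everywhere on $\mathbb D$, so $\Delta u_0=0$ there as a distribution. But $\Delta u_0$ is $2\pi$ times the sum of the images of $\nu$ under $x\mapsto\pm\mathrm ix$. This measure is nonzero on $\mathbb D$, since $\nu([0,\frac15])>0$. We have reached a contradiction. ∎

### C. Proof of Theorem 2

Here $N=1$, $E=2n^2$, and $\omega:=\omega_1\sim\pi/(\sqrt2\,n)$. By (4), it suffices to rule out a sequence of convex splittings with $n\to\infty$ and $\delta\ge(1+\varepsilon)\omega$ for a fixed $\varepsilon>0$. Write $H=\operatorname{diag}(h)$ and $m=\sum_ih_i$.

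The eigenvalues of $L_-$ are $4\sin^2(\pi k_1/n)+4\sin^2(\pi k_2/n)$, and $L_+=8I-L_-$. Comparing sums with integrals gives, uniformly for $1/n\le t\le1$,

$$(L_-^\dagger)_{ii}=\frac{\log n}{2\pi}+O(1),\qquad\frac{(Y_t^{-1})_{ii}}t=\frac{\log(1/t)}{2\pi}+O(1),\tag{10}$$

$$\sum_{j\ge1}\log(1+t^2/\omega_j^2)=\frac4\pi n^2t^2\big(\log(1/t)+O(1)\big).\tag{11}$$

Steps 1 and 2 show that $m\le(16+o(1))n^2\omega$. Steps 3 and 4 show that $\delta\le(1+o(1))m/(16n^2)$.

**Step 1: the damping does not concentrate.** Apply Lemma 3 with $R=\omega$, so that $K=5$. By (6), $u(\frac18)\ge-C$. Harnack's inequality extends this bound to the circle $|\zeta|=\frac18$. The second inequality in (6) then bounds $X^{-1}$ on that circle. Hence it also bounds $F^{-1}=Z^{-1}X^{-1}J$ and $F^{-1}B=Z^{-1}X^{-1}\hat B$.

Let $\psi=Y_\omega^{1/2}\mathbf 1$, so that $\|\psi\|^2=4E\omega\asymp n$. By Lemma 1, $\zeta F^{-1}$ is analytic on the disc and equals $\psi\psi^T/m$ at $0$. Apply the maximum principle to $\zeta F^{-1}$, to $\zeta F^{-1}B$, and to $B-\zeta BF^{-1}B=F_0F^{-1}B$. Evaluating at $0$ gives, in turn,

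$$m\ge n/C,\qquad h^TY_\omega^{-1}h=\|B\psi\|^2\le Cm^2/n,\qquad\|B\|\le C(1+m/n).\tag{12}$$

Regard $h/m$ as a probability measure on the unit torus $\mathbb T^2$. Pass to a subsequence along which it converges weakly to $\mu$, and along which $4E\omega/m\to\vartheta\in[0,\infty)$.

The eigenvalue of $Y_\omega$ at frequency $k$ is $O((1+\|k\|^2)/n)$. So (12) gives

$$\sum_{k\in\mathbb Z^2}\frac{|\hat\mu(k)|^2}{1+\|k\|^2}<\infty.$$

The averages of $|\hat\mu|^2$ over large boxes therefore tend to zero. By Wiener's lemma, $\mu$ has no atoms.

**Step 2: the total damping is at most critical.** We show that $\vartheta\ge\frac12$, following [15], [16]. We may assume $\vartheta<1$. Embed $\mathbb T^2$ in the sphere $S^3$ by

$$\Psi(x)=2^{-1/2}(\cos2\pi x_1,\ \sin2\pi x_1,\ \cos2\pi x_2,\ \sin2\pi x_2).$$

For $\|a\|<1$, the map $G_a(y)=a+(1-\|a\|^2)(y+a)/\|y+a\|^2$ is a conformal map of $S^3$. Since $\mu$ has no atoms, the function

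$$a\mapsto\int G_a\circ\Psi\,(d\mu-\vartheta\,dx)$$

extends continuously to the closed unit ball, and equals $(1-\vartheta)a$ on its boundary. By Brouwer's theorem it vanishes at an interior point $a$. Put $g=G_a\circ\Psi$.

We have $\|\nabla g\|_F^2=4\pi^2\ell^{-2}$, where $\ell=\|\Psi+a\|^2/(1-\|a\|^2)$. This function has the form $\ell=\ell_0+\langle a',\Psi\rangle$ with $\ell_0^2=1+\|a'\|^2$. The vectors $\Psi,\partial_1\Psi,\partial_2\Psi$ are orthogonal, with squared norms $1,2\pi^2,2\pi^2$. Hence

$$\Delta\ell=4\pi^2(\ell_0-\ell),\qquad\|\nabla\ell\|^2\le2\pi^2(2\ell_0\ell-\ell^2-1).$$

It follows that $\Delta\log\ell\ge2\pi^2(\ell^{-2}-1)$. Integrating gives $\int\|\nabla g\|_F^2\,dx\le4\pi^2$.

For a smooth function $\varphi$ sampled on the grid, $m^{-1}(Y_\omega-H)[\varphi]$ converges to

$$\mathcal Q[\varphi]=\vartheta\int\left(\varphi^2+\frac{\|\nabla\varphi\|^2}{4\pi^2}\right)dx-\int\varphi^2d\mu.$$

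By Lemma 2, $\mathcal Q$ is not negative definite on any two-dimensional space. Now $\mathcal Q[1]=\vartheta-1<0$, and each coordinate of $g$ is $\mathcal Q$-orthogonal to $1$. So $\mathcal Q$ is nonnegative on each coordinate of $g$. Summing over the four coordinates gives $0\le2\vartheta-1$. Together with (12), this yields

$$m\le(16+o(1))n^2\omega,\qquad m\asymp n,\qquad\|B\|=O(1).\tag{13}$$

**Step 3: a sum rule for the low frequencies.** Put $p_j=\operatorname{Re}(-1/s_j)\ge0$ and $\Gamma(s)=H^{1/2}Y_s^{-1}H^{1/2}$. We have

$$\det Q(s)=\det(L_-+s^2L_+)\det(I+\Gamma(s)),\qquad Y_s^{-1}=\frac{\mathbf 1\mathbf 1^T}{4Es}+sL_-^\dagger+O(s^3).$$

Normalizing at $s=0$ gives

$$\prod_j(1-s/s_j)=\frac{4Es}m\det(I+\Gamma(s))\prod_{j\ge1}(1+s^2/\omega_j^2).\tag{14}$$

Comparing the coefficients of $s$ and using (10), we get

$$\sum_jp_j=\operatorname{tr}(L_-^\dagger H)+\frac{4E-h^TL_-^\dagger h}m\le\frac m{2\pi}\log n+O(n).\tag{15}$$

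We now subtract the contributions of the large roots and the real roots. Let $\beta_1(t)\ge\beta_2(t)\ge\cdots$ be the eigenvalues of $\Gamma(t)$. Each $\beta_i(t)/t$ is nonincreasing in $t>0$, because $Y_t^{-1}/t=(L_-+t^2L_+)^{-1}$. Take $t\ge\omega$ different from every $|s_j|$, so that no $\beta_i(t)$ equals $1$. We bound three groups of eigenvalues.

*The top eigenvalue.* By (13), $\beta_1(t)/t\le\|B\|/\omega=O(n)$.

*Other eigenvalues above one.* Let $i\ge2$ and $\beta_i(t)>1$. By Lemma 2, $\beta_i<1$ near $0$. By monotonicity, $\beta_i(t_i)=1$ for some $t_i\le t/\beta_i(t)$. Thus $-t_i$ is a root of $\det Q$, and its multiplicity is at least the nullity of $Q(-t_i)$. Hence

$$\sum_{i\ge2,\ \beta_i(t)>1}\frac{\beta_i(t)}t\le\sum_{s_j\in(-t,0)}p_j.$$

*Eigenvalues below one.* Compare (14) at $s=t$ and $s=-t$. With $x_j=t/|s_j|$,

$$\sum_{\beta_i(t)<1}\frac{\beta_i(t)}t\le\frac1{2t}\sum_i\log\left|\frac{1+\beta_i(t)}{1-\beta_i(t)}\right|=\frac1{2t}\sum_j\operatorname{artanh}\frac{2tp_j}{1+x_j^2}\le\sum_jp_j\,\eta(x_j),$$

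where $\eta(x)=\frac1{2x}\log\left|\frac{1+x}{1-x}\right|$. The last step uses $0\le tp_j\le x_j$ and the convexity of $\operatorname{artanh}$ on $[0,1)$.

The function $\eta(x)-1_{\{x<1\}}$ is integrable with respect to $dx/x$, and $\sum_jp_j=O(n\log n)$ by (15). Averaging over $\log t$, we can fix $t\in[n^{-3/4},n^{-2/3}]$, different from every $|s_j|$, such that

$$\sum_jp_j\,\eta(x_j)\le\sum_{|s_j|>t}p_j+O(n).$$

By (10), $\sum_i\beta_i(t)/t=\frac m{2\pi}\log(1/t)+O(n)$. Adding the three bounds and subtracting from (15) gives

$$\sum_{s_j\notin\mathbb R,\ |s_j|<t}p_j\le\frac m{2\pi}\log(nt)+O(n).\tag{16}$$

**Step 4: counting the low frequencies.** Define

$$\Lambda(r)=r^{-2}\sum_{s_j\notin\mathbb R}\log(1+r^2/|s_j|^2),\qquad S=\sum_{s_j\notin\mathbb R,\ |s_j|<t}|s_j|^{-2}.$$

Take logarithms in (14) at $s=r\in[(\log n)/n,\,1]$. The term of $s_j$ is $\frac12\log(1+2rp_j+r^2/|s_j|^2)$. It is within $rp_j$ of $\frac12\log(1+r^2/|s_j|^2)$, and for a real root it lies in $[0,rp_j]$. The quantities $r\sum_jp_j$, $\log\det(I+\Gamma(r))$, and $\log(4Er/m)$ are all $O(nr\log n)$. So (11) gives

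$$\Lambda(r)=\frac8\pi n^2\log(1/r)+O(n^2).$$

Take $r_1=(\log n)/n$ and $r_2=t/\log n$. The roots with $|s_j|<t$ contribute at most $S$ to $\Lambda(r_1)$. Since $\log(1+x)\le x\le(1+x)\log(1+x)$, the other roots contribute at most $(1+\log^{-2}n)\Lambda(r_2)$. Therefore

$$S\ge\Lambda(r_1)-(1+\log^{-2}n)\Lambda(r_2)=(1+o(1))\frac8\pi n^2\log(nt).\tag{17}$$

Finally, $|1-s_j|^2\ge1+2\delta$ gives $p_j\ge(\delta-t^2/2)|s_j|^{-2}$ whenever $|s_j|<t$. Here $t^2=o(1/n)$. Combining (16), (17), and (13), we conclude that

$$\delta\le(1+o(1))\frac m{16n^2}\le(1+o(1))\,\omega.$$

This contradicts $\delta\ge(1+\varepsilon)\omega$. ∎
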